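# A Randomized Matrix Splitting Algorithm with Near-Optimal Complexity for Every Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix splitting methods minimize a convex quadratic plus a separable convex function by solving one-coordinate proximal problems. We ask how many such problems must be solved when the Hessian $A\succ0$ is known in advance. The answer is governed by the numbers $\nu_i=\sqrt{A_{ii}(A^{-1})_{ii}}$. We give a randomized algorithm that reaches relative error $\varepsilon$ in $\frac12\sum_i(1+\nu_i)\log(2/\varepsilon)$ steps, each costing $O(n)$ operations once $A$ has been inverted. This can be smaller than the bound for accelerated coordinate descent by a factor of order $\sqrt n$, and smaller than the bound for ADMM by a factor of order $n$. Conversely, for every $A$, any randomized algorithm whose guarantee is independent of the size of the coordinate blocks needs $\frac14\sum_i\sqrt{\nu_i^2-1}\,\log(1/\varepsilon)$ steps. The results extend to non-quadratic functions that are strongly convex with respect to an arbitrary matrix and, up to a logarithm, to singular Hessians.

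## 1 Introduction

We study the composite problem
$$\min_x\ f(x)\triangleq q(x)+h(x),\qquad h(x)=\sum_{i=1}^n h_i(x_i),\tag{1}$$
where $q$ is smooth and convex and each $h_i$ is proper, closed and convex. The main case is $q(x)=\frac12\langle x,Ax\rangle+\langle b,x\rangle$. It covers nonnegative least squares, the Lasso and box constrained quadratic programming. In matrix factorization and sparse coding, one matrix $A$ is shared by many instances, so preprocessing it is cheap.

Yuan, Zheng, Shen and Ghanem [1] observed that $(B+\partial h)^{-1}$ can be evaluated by forward substitution when $B$ is triangular with positive diagonal. Their Generalized Matrix Splitting Algorithm (GMSA) iterates this *triangle proximal operator*, optionally with a correction or extrapolation step. The aim is to profit from the whole Hessian rather than from one Lipschitz constant. Their bound on the number of sweeps, however, grows like $1/\lambda_{\min}(A)$. This leaves open how much knowledge of the Hessian is worth. When $h=0$, it solves the problem outright. For general $h$ it cannot be used as a preconditioner in the usual way, because a proximal step in the metric $A$ is another instance of (1).

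The known accelerated bounds all contain an extreme eigenvalue. The table lists the order of the number of one-coordinate steps needed to halve the error.

| Method | Steps |
|---|---|
| Accelerated proximal gradient [2]; Douglas–Rachford and ADMM [3] | $n\sqrt{\lambda_{\max}/\lambda_{\min}}$ |
| Accelerated coordinate descent [4–9] | $\sum_i\sqrt{A_{ii}/\lambda_{\min}}$ |
| The same, applied to the Fenchel dual | $\sum_i\sqrt{\lambda_{\max}(A^{-1})_{ii}}$ |
| This paper | $\sum_i\sqrt{A_{ii}(A^{-1})_{ii}}$ |

The second row is the bound of [6,7] for $h=0$; proximal versions with uniform sampling are in [8,9]. The last row is at most each of the others. It is invariant under diagonal scaling, so this remains true when the other methods use their best diagonal preconditioner.

Non-diagonal metrics have been used for $h=0$ [10], and for general $h$ when the metric is diagonal plus low rank [11]. Park [12] characterizes the contraction factor of a given Gauss–Seidel type sweep, whereas we optimize over all algorithms. The lower bounds of [13,14] are worst-case statements over classes described by a condition number, whereas ours hold for each individual matrix.

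We borrow several ideas. The coupling of two sequences comes from accelerated coordinate descent [4,8]. Updating the whole iterate after one proximal evaluation is also the principle of Point-SAGA [15] and of projective splitting [16]. Our lower bounds use the chain and random rotation techniques of [13,14].

**Contributions.** **(i)** We propose a Randomized Matrix Splitting Algorithm (RMSA) that uses an arbitrary non-diagonal metric with only one-coordinate proximal steps. We prove its rate, also for non-quadratic $q$ (Section 2.2). **(ii)** We prove a lower bound for every metric. In the quadratic case the two bounds differ by a factor that tends to $2$ as the problem gets harder (Section 2.3). **(iii)** We treat fixed orders, singular Hessians and linear constraints (Section 3). **(iv)** We exhibit matrices on which every fixed-order method, including GMSA, is slower than RMSA by a factor of order $n$ (Section 4).

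**Notation.** The variable is a matrix $x\in\mathbb R^{n\times m}$ with rows $x_i$. The case $m=1$ is the setting of [1], and $m>1$ allows group penalties and constraints. We write $\langle x,y\rangle=\operatorname{tr}(x^Ty)$ and $\|x\|_M^2=\langle x,Mx\rangle$. The $i$-th unit column vector is $e_i$, so $e_id$ is the matrix whose only nonzero row is the row vector $d$. The $i$-th row of the gradient is $\nabla_i$. A minimizer of (1) is $x^*$, and $f^*=f(x^*)$. A *pass* is $n$ one-coordinate steps.

## 2 Proposed Algorithm

Throughout this section we fix a symmetric matrix $M\succ0$ and numbers $L_i\ge M_{ii}$.

**Assumption 1.** The function $q$ is differentiable, $\phi\triangleq q-\frac12\|\cdot\|_M^2$ is convex, and for all $x,i,d$,
$$q(x+e_id)\le q(x)+\langle\nabla_iq(x),d\rangle+\tfrac{L_i}{2}\|d\|^2.\tag{2}$$

For any positive probabilities $p_i$, Jensen's inequality and (2) give
$$q(x+d)\le\sum_ip_i\,q\Big(x+\frac{e_id_i}{p_i}\Big)\le q(x)+\langle\nabla q(x),d\rangle+\sum_i\frac{L_i}{2p_i}\|d_i\|^2.\tag{3}$$
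The *quadratic case* is $M=A$ and $L_i=A_{ii}$. Applying the argument of (3) to $\phi$ shows that $\phi$ is then affine. So this case consists exactly of the quadratics with Hessian $A$.

We define
$$\sigma_i\triangleq(M^{-1})_{ii},\qquad \nu_i\triangleq\sqrt{L_i\sigma_i},\qquad \eta_i\triangleq\sqrt{L_i/\sigma_i},\qquad S\triangleq\sum_i(1+\nu_i).$$
Since $M_{ii}\sigma_i\ge1$, we have $\nu_i\ge1$. We will often use $L_i=\eta_i\nu_i$ and $\eta_i\sigma_i=\nu_i$.

**Algorithm 1 (RMSA).** Set $z^0=x^0$ and $\theta=1/S$. For $k=0,1,2,\dots$:

1. Draw $i$ independently with probability $p_i=(1+\nu_i)/S$.
2. Set $y=(1-\theta)x^k+\theta z^k$.
3. Compute $d_i=t_i-z_i^k$, where
$$t_i=\arg\min_t\ h_i(t)+\langle\nabla_i\phi(y)+(Mz^k)_i,\,t\rangle+\tfrac{\eta_i}{2}\|t-z_i^k\|^2.$$
4. Update
$$x^{k+1}=y+\frac{e_i\,d_i}{1+\nu_i},\qquad z^{k+1}=z^k+v_id_i,\qquad v_i\triangleq\frac{e_i+\eta_iM^{-1}e_i}{1+\nu_i}.$$

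The vectors $v_i$ are computed once in $O(n^3)$ operations, the same order as the factorization used by ADMM. A step then costs one partial derivative, one proximal evaluation and $O(nm)$ operations.

### 2.1 Relation to the Triangle Proximal Operator

In the quadratic case $\nabla_i\phi(y)+(Mz^k)_i=\nabla_iq(z^k)$, so the sequence $x^k$ can be dropped. Moreover $(v_i)_i=1$ and $(Av_i)_i=\eta_i$. Hence
$$z_i^{k+1}=t_i,\qquad 0\in\nabla_iq(z^{k+1})+\partial h_i(z_i^{k+1}).$$
Like a Gauss–Seidel step, an RMSA step solves the $i$-th optimality condition exactly. Its direction mixes the primal coordinate direction $e_i$ with the dual coordinate direction $A^{-1}e_i$.

Consider a run of steps from $z$ with indices $I=(i_1,\dots,i_T)$. Stack their outputs in $t$ and their increments in $d$. Define lower triangular matrices by $P_{sj}=(v_{i_j})_{i_s}$ and $Q_{sj}=(Av_{i_j})_{i_s}$ for $j\le s$. Then $t=z_I+Pd$, and the optimality conditions read
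$$0\in\nabla_Iq(z)+B(t-z_I)+\partial h_I(t),\qquad B\triangleq QP^{-1},$$
where $h_I(t)=\sum_sh_{i_s}(t_s)$. The matrix $B$ is lower triangular with diagonal entries $\eta_{i_s}$. Thus the run is one triangle proximal operator, applied to a random list of coordinates, followed by a linear correction of $z$.

### 2.2 Convergence Analysis

We define
$$D(x)\triangleq\phi(x)-\phi(x^*)-\langle\nabla\phi(x^*),x-x^*\rangle,\qquad \Psi_k\triangleq D(x^k)+\tfrac12\|z^k-x^*\|_M^2.$$
The function $D$ is convex and nonnegative, and $D(x^*)=0$. Since $z^0=x^0$,
$$\Psi_0=q(x^0)-q(x^*)-\langle\nabla q(x^*),x^0-x^*\rangle.$$
It follows that $\frac12\|x^0-x^*\|_M^2\le\Psi_0\le f(x^0)-f^*$.

The following lemma bounds the effect of one step by an expression that does not involve the proximal output.

**Lemma 1.** Let $r=z^k-x^*$ and $g=\nabla D(y)$. If step $k$ selects the index $i$, then
$$\Psi_{k+1}\le D(y)+\tfrac12\|r\|_M^2-\frac{\langle g_i+(Mr)_i,\ r_i\rangle}{1+\nu_i}.$$

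*Proof.* The optimality of $t_i$ and of $x^*$ gives
$$-\nabla_i\phi(y)-(Mz^k)_i-\eta_id_i\in\partial h_i(z_i^k+d_i),\qquad -\nabla_i\phi(x^*)-(Mx^*)_i\in\partial h_i(x_i^*).$$
By monotonicity of $\partial h_i$,
$$\langle g_i+(Mr)_i+\eta_id_i,\ r_i+d_i\rangle\le0.\tag{4}$$
Put $\tau=1/(1+\nu_i)$. Inequality (2) and the expansion of a square give
$$D(x^{k+1})\le D(y)+\tau\langle g_i,d_i\rangle+\tfrac{\tau^2}{2}(L_i-M_{ii})\|d_i\|^2,$$
$$\tfrac12\|r+v_id_i\|_M^2=\tfrac12\|r\|_M^2+\tau\langle(Mr)_i+\eta_ir_i,d_i\rangle+\tfrac{\tau^2}{2}(M_{ii}+2\eta_i+\eta_i^2\sigma_i)\|d_i\|^2.$$
Adding the two lines, we obtain
$$\begin{aligned}
\Psi_{k+1}-D(y)-\tfrac12\|r\|_M^2
&\overset{(a)}{\le}\tau\langle g_i+(Mr)_i+\eta_ir_i+\eta_id_i,\ d_i\rangle\\
&\overset{(b)}{\le}-\tau\langle g_i+(Mr)_i,\ r_i\rangle.
\end{aligned}$$
Step (a) uses $L_i+2\eta_i+\eta_i^2\sigma_i=2\eta_i(1+\nu_i)$, and step (b) is (4) rearranged. ∎

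**Theorem 1 (Convergence Rate).** Under Assumption 1, for every $m\ge1$ and every $h$,
$$\mathbb E\|z^k-x^*\|_M^2\le2\Big(1-\frac1S\Big)^k\Psi_0.$$
In the quadratic case,
$$\mathbb E\|z^k-x^*\|_A^2\le\Big(1-\frac2S\Big)^k\|x^0-x^*\|_A^2,\qquad S=n+\sum_i\sqrt{A_{ii}(A^{-1})_{ii}}.$$

*Proof.* The quantities $y,r,g$ do not depend on the index drawn at step $k$. Conditionally on the past,
$$\begin{aligned}
\mathbb E\Psi_{k+1}
&\overset{(a)}{\le}D(y)-\theta\langle g,r\rangle+\tfrac{1-2\theta}{2}\|r\|_M^2\\
&\overset{(b)}{\le}D(y-\theta r)+\tfrac{1-2\theta}{2}\|r\|_M^2\\
&\overset{(c)}{\le}(1-\theta)D(x^k)+\tfrac{1-2\theta}{2}\|r\|_M^2.
\end{aligned}$$
Step (a) uses Lemma 1 and $p_i/(1+\nu_i)=\theta$. Step (b) is the gradient inequality for $D$. Step (c) uses convexity and $y-\theta r=(1-\theta)x^k+\theta x^*$.

The last line is at most $(1-\theta)\Psi_k$. In the quadratic case $D=0$, and it equals $(1-2\theta)\Psi_k$. Induction on $k$ finishes the proof. ∎

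The point $z^k$ need not lie in the domain of $h$. One further pass repairs this.

**Corollary 1 (Objective Values).** For all $i$, let
$$\hat x_i=\arg\min_t\ h_i(t)+\langle\nabla_iq(z^k),t\rangle+\tfrac{L_i}{2p_i}\|t-z_i^k\|^2.$$
Then $\mathbb Ef(\hat x)-f^*\le S^2e^{-k/S}\Psi_0$.

*Proof.* The point $\hat x$ minimizes the upper model of $f$ that (3) provides at $z^k$. Evaluating this model at $x^*$ and using convexity of $q$ gives
$$f(\hat x)-f^*\le\sum_i\frac{L_i}{2p_i}\|r_i\|^2,\qquad r=z^k-x^*.$$
By Cauchy–Schwarz, $\|r_i\|^2\le\sigma_i\|r\|_M^2$. Since $\sum_i\nu_i^2/p_i\le S^2$, Theorem 1 gives the claim. ∎

**Remarks.** **(i)** For diagonal $M$, Theorem 1 recovers the usual accelerated coordinate rates. If $\Gamma\preceq M$ is positive and diagonal, then $\sigma_i\le1/\Gamma_{ii}$, so using the full matrix never weakens the bound. **(ii)** An exact inverse is not needed. If $M\preceq A\preceq\chi M$, then RMSA with this preconditioner and $L_i=A_{ii}$ has $\nu_i\le\sqrt{\chi A_{ii}(A^{-1})_{ii}}$.

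### 2.3 Lower Bound

We allow the following algorithms. An algorithm is given $m$, $x^0$ and the entire function $q$. It may use randomness and unlimited measurable computation. It learns about $h$ only through adaptively chosen *calls*
$$(i,\eta,u)\longmapsto\arg\min_t\ h_i(t)+\tfrac\eta2\|t-u\|^2,\qquad\eta>0.$$
After at most $N$ calls it outputs $\hat x$. Its *error* is
$$\operatorname{err}\triangleq\sup\ \mathbb E\|\hat x-x^*\|_M^2/\Psi_0,$$
where the supremum is over all $m$, all $h$, all $q$ satisfying Assumption 1, and all $x^0\ne x^*$.

The hard instances below have large $m$, as is usual for dimension-free lower bounds. We do not claim the lower bound for $m=1$. For small blocks, cutting plane methods can trade oracle calls for much heavier arithmetic [17].

We first describe instances with infinitely many columns. Each column $c$ has one of finitely many *types*. The type determines a symmetric matrix $A_c\succeq M$ with $(A_c)_{ii}\le L_i$. Let $\mathcal A$ be the operator that multiplies column $c$ by $A_c$. For a set $J$ of columns, $w_J$ denotes $w$ with the other columns set to zero.

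A *chain* consists of a square-summable matrix $w$, a finite set $J_0$ with $w\neq w_{J_0}$, and a family $G_i$ of *links* for each row $i$. The links in $G_i$ are finitely supported, pairwise orthogonal row vectors. We require:

- **(C1)** $w_i$ is orthogonal to $G_i$ for every $i$.
- **(C2)** For some $b$ supported on $J_0$, each row $(\mathcal Aw+b)_i$ lies in the closed span of $G_i$.

Thus $w$ minimizes $F(x)\triangleq\frac12\|x\|_{\mathcal A}^2+\langle b,x\rangle$ subject to $x_i\perp G_i$ for all $i$.

A sequence of calls determines a set $J$ of *exposed* columns. Initially $J=J_0$. A call to row $i$ adds to $J$ the supports of those links in $G_i$ whose support met $J$ before the call.

**Lemma 2.** Suppose that every sequence of rows an algorithm may call ends with a set $J$ satisfying
$$\|w-w_J\|_M^2\ge\tfrac{\varepsilon}{2}\|w-w_{J_0}\|_{\mathcal A}^2.$$
Then the algorithm has $\operatorname{err}\ge\varepsilon$.

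*Proof.* **(i) Truncation.** Number the columns $1,2,\dots$, and let $R=\max(1,\max_i\|w_i\|)$. Take $K$ with $J_0\subseteq\{1,\dots,K\}$. Let $G_i^K$ consist of the links in $G_i$ supported on the first $K$ columns. Let $w^K$ minimize $F$ subject to
$$\|x_i\|\le R,\qquad|\langle x_i,g\rangle|\le\|g\|/K\quad\text{for all } i \text{ and } g\in G_i^K.\tag{5}$$
Deleting later columns preserves (5) and does not increase $F$. So $w^K$ is supported on the first $K$ columns.

The feasible sets decrease with $K$ and contain $w$, so $F(w^K)$ is nondecreasing and at most $F(w)$. For $K'>K$, strong convexity gives $\frac12\|w^{K'}-w^K\|_{\mathcal A}^2\le F(w^{K'})-F(w^K)$. Hence $w^K$ converges. The limit is orthogonal to all links and has value at most $F(w)$. Therefore $w^K\to w$.

**(ii) A random instance.** Fix $K$ and let $\ell>K$. Give each type its own copy of $\mathbb R^\ell$, and let $\mathbb R^m$ be their direct sum. Choose orthonormal row vectors $o_1,\dots,o_K$, with $o_c$ in the copy for the type of $c$. Those with $c\in J_0$ are fixed, and the others are uniformly random. Let $O$ be the $K\times m$ matrix with these rows.

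Let $q$ be the quadratic with linear term $bO$ whose Hessian acts on the columns of each copy by the matrix of that type. Let $x^0=w_{J_0}O$. Then $q$ satisfies Assumption 1, and neither $q$ nor $x^0$ is random. Let $h_i$ be the indicator function of
$$C_i=\{t\in\mathbb R^m:\ \|t\|\le R,\ \ |\langle t,gO\rangle|\le\|g\|/K\ \text{ for all }g\in G_i^K\}.$$
A call returns the projection onto $C_i$. The map $x\mapsto xO^TO$ preserves feasibility and does not increase $q$. Hence $x^*=w^KO$ and $\Psi_0=\frac12\|w^K-w_{J_0}\|_{\mathcal A}^2$.

**(iii) A lazy oracle.** Run the algorithm against an oracle that maintains $J$ using the links in $G_i^K$. Its set $J$ is contained in the one defined before the lemma. On a call to row $i$ at $u$, it projects $u$ onto the set defined by the ball and only those links that meet $J$. We call these links *used*. It then updates $J$.

The answers so far depend only on the $o_c$ with $c\in J$. We may therefore draw each $o_c$ when $c$ enters $J$. Given the past, an undrawn $o_c$ is uniform on the unit sphere of a subspace of dimension at least $\ell-K$. So for any unit vector $a$ determined by the past,
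$$\mathbb E\langle a,o_c\rangle^2\le1/(\ell-K).\tag{6}$$

At each call, let $a$ be the normalized component of $u$ orthogonal to the drawn vectors, or $a=0$ if there is none. By (6) and Markov's inequality, with probability tending to $1$ as $\ell\to\infty$, all calls satisfy
$$\|aO^T\|\le1/(2KR).\tag{7}$$

Assume (7). The lazy answer $t$ lies in the span of $u$ and the vectors $gO$ for used links $g$. Indeed, projecting onto that span preserves the lazy constraints and cannot increase the distance to $u$. Thus
$$t=\alpha a+t'O,$$
where $t'$ is a combination of used links and vectors supported on $J$. We take $\alpha=0$ if $a=0$.

By (7), the component of $t$ orthogonal to the rows of $O$ has norm at least $|\alpha|/2$. Hence $|\alpha|\le2R$. An unused link $g\in G_i^K$ is orthogonal to $t'$, so
$$|\langle t,gO\rangle|=|\alpha|\,|\langle aO^T,g\rangle|\le\|g\|/K.$$
Therefore $t\in C_i$. Since $t$ is the projection onto a superset of $C_i$, it is the true answer. So under (7) the lazy run and the true run coincide.

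**(iv) The output.** In the lazy run, let $V$ be spanned by the drawn vectors and the $n$ rows of $\hat x$. By (6), the projection of each undrawn $o_c$ onto $V$ has expected squared norm at most $n/(\ell-K)$. Projecting the rows of $\hat x-x^*$ onto $V^\perp$ does not increase the $M$-norm. Consequently,
$$\|\hat x-x^*\|_M\ge\|w^K-w_J^K\|_M-o(1)\ge\|w-w_J\|_M-\|w-w^K\|_M-o(1),$$
where $o(1)$ tends to zero in probability as $\ell\to\infty$. The worst instance is at least as bad as the average over $O$. Letting $\ell\to\infty$ and then $K\to\infty$ proves the lemma. ∎

We will use the inequality between the logarithmic and geometric means, in the form
$$\log\frac{\nu+1}{\nu-1}\le\frac{2}{\sqrt{\nu^2-1}}\qquad(\nu>1).\tag{8}$$

**Theorem 2 (Lower Bound).** Let $M\succ0$ and $L_i\ge M_{ii}$ be arbitrary, with some $\nu_i>1$. Every algorithm that makes at most $N$ calls has
$$\operatorname{err}\ge\exp\Big(-\frac{4N}{\sum_i\sqrt{\nu_i^2-1}}\Big).$$

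*Proof.* **(i) A chain for one row.** Fix $i$ with $\nu_i>1$, and put $\rho=(\nu_i-1)/(\nu_i+1)$. Then $\nu_i(1-\rho)=1+\rho$. The columns come in pairs $s=0,1,2,\dots$, and $J_0$ is pair $0$. Pair $s$ consists of:

- a *stiff* column $\rho^s(1-\rho)e_i$, with matrix $M+(L_i-M_{ii})e_ie_i^T$;
- a *soft* column $\rho^s(1+\rho)M^{-1}e_i/\sigma_i$, with matrix $M$.

For a row $j\ne i$, the links are the unit vectors of the stiff columns. Row $j$ of $w$ vanishes on the stiff columns, and row $j$ of $\mathcal Aw$ vanishes on the soft ones. So (C1) and (C2) hold for this row.

Row $i$ has one link $g_s$ for each $s\ge1$. It equals $(1,-1)$ on pair $s-1$, equals $(1,1)$ on pair $s$, and vanishes elsewhere. These links are pairwise orthogonal. On pair $s$ we have
$$w_i=\rho^s(1-\rho,\ 1+\rho),$$
$$(\mathcal Aw)_i=\rho^s\big(L_i(1-\rho),\ (1+\rho)/\sigma_i\big)=\eta_i\rho^s(1+\rho,\ 1-\rho).$$
Hence $\langle w_i,g_s\rangle=-2\rho^s+2\rho^s=0$, which is (C1). The vector $(\mathcal Aw)_i-\eta_i\sum_{s\ge1}\rho^sg_s$ is supported on pair $0$, which gives (C2).

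A call to another row exposes nothing new. A call to row $i$ exposes one new pair. After $N_i$ calls to row $i$, the pairs $s>N_i$ are therefore unexposed. They carry the fraction $\rho^{2N_i}$ of $\|w-w_{J_0}\|_{\mathcal A}^2$.

Since $L_i(1-\rho)^2=(1+\rho)^2/\sigma_i$, half of this amount lies in soft columns. On those columns the $\mathcal A$-norm is the $M$-norm. Thus
$$\|w-w_J\|_M^2\ge\tfrac12e^{-N_i/\Lambda_i}\|w-w_{J_0}\|_{\mathcal A}^2,\qquad\Lambda_i\triangleq\frac1{2\log(1/\rho)}.$$

**(ii) All rows together.** Place these chains on disjoint sets of columns. The result is again a chain. Let $\Lambda=\sum_i\Lambda_i$, where sums run over the rows with $\nu_i>1$. Scale the $i$-th part so that it carries the share $\Lambda_i/\Lambda$ of $\|w-w_{J_0}\|_{\mathcal A}^2$. Whenever $\sum_iN_i\le N$, Jensen's inequality gives
$$\sum_i\frac{\Lambda_i}{\Lambda}e^{-N_i/\Lambda_i}\ge e^{-N/\Lambda}.$$
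Lemma 2 yields $\operatorname{err}\ge e^{-N/\Lambda}$, and (8) gives $\Lambda_i\ge\frac14\sqrt{\nu_i^2-1}$. ∎

Theorems 1 and 2 together give our main result.

**Theorem 3 (Iteration Complexity).** For $0<\varepsilon<1$, let $N(\varepsilon)$ be the least number of calls with which some algorithm achieves $\operatorname{err}\le\varepsilon$. For every $M\succ0$ and all $L_i\ge M_{ii}$,
$$\frac14\sum_i\sqrt{\nu_i^2-1}\ \log\frac1\varepsilon\ \le\ N(\varepsilon)\ \le\ \Big\lceil c\sum_i(1+\nu_i)\ \log\frac2\varepsilon\Big\rceil,$$
where $c=\frac12$ in the quadratic case and $c=1$ in general.

**Remarks.** **(i)** Let $\bar\nu$ be the mean of the $\nu_i$. The coefficients of the logarithms differ by a factor of at most $4c(\bar\nu+1)/(\bar\nu-1)$. They fail to match only when $\bar\nu$ is close to $1$, where RMSA halves the error in a bounded number of passes. **(ii)** The proof explains the quantity $\nu_i$. Coordinate $i$ can see curvature $L_i$ when the other coordinates are held by constraints, and curvature $1/\sigma_i$ when they are free. So $\nu_i^2$ is the condition number of that coordinate. The total cost is the sum of the square roots of these $n$ condition numbers.

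## 3 Extensions

### 3.1 When the Order is Fixed

Consider the quadratic case. A *sweep method* is an algorithm in the model of Section 2.3 that makes each pass in the order $1,\dots,n$ or $n,\dots,1$. This includes GMSA with any splitting, correction or extrapolation. It also includes symmetric Gauss–Seidel, and every method built on the full proximal operator of $h$.

**Theorem 4 (Lower Bound for Sweeps).** Fix $1\le j<n$. Let $\vartheta$ be the smallest angle, in the $A$-inner product, between $\operatorname{span}(e_1,\dots,e_j)$ and $\operatorname{span}(e_{j+1},\dots,e_n)$. If $\vartheta<\pi/2$, every sweep method with $T$ passes has $\operatorname{err}\ge\exp(-4T\tan\vartheta)$.

*Proof.* Let $\gamma=\cos\vartheta$. Choose $A$-unit vectors $u$ and $v$ in the two subspaces with $u^TAv=-\gamma$, the least possible value. The Lagrange conditions are
$$(Av)_i=-\gamma(Au)_i\quad(i\le j),\qquad(Au)_i=-\gamma(Av)_i\quad(i>j).$$
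Put $\beta=\sqrt{(1-\sin\vartheta)/(1+\sin\vartheta)}$, so that $2\beta=\gamma(1+\beta^2)$.

Use columns $s=0,1,\dots$, all with matrix $A$, and $J_0=\{0\}$. Column $s$ of $w$ is $\beta^s(\beta u+v)$ for even $s$ and $\beta^s(u+\beta v)$ for odd $s$. The links equal $(1,-1)$ on the columns $\{s,s+1\}$, with $s$ even for rows $i\le j$ and $s$ odd for rows $i>j$.

On each link of row $i$ the two entries of $w_i$ agree, which is (C1). The two entries of $(Aw)_i$ sum to a multiple of $(\beta-\gamma)+\beta(1-\gamma\beta)=0$, which gives (C2).

Consecutive calls on the same side of $j$ expose at most one new column in total. So $T$ passes expose no column beyond $2T$. The squared $A$-norm of column $s$ is proportional to $\beta^{2s}$, and Lemma 2 gives $\operatorname{err}\ge\beta^{4T}$. Now apply (8) with $\nu=1/\sin\vartheta$. ∎

### 3.2 When M is Singular

We now allow $M\succeq0$ in Assumption 1, with $L_i>0$, and assume that a minimizer exists. This covers the positive semidefinite Hessians of [1]. The goal is
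$$\mathbb Ef(\hat x)-f^*\le\varepsilon\|x^0-x^*\|^2.\tag{9}$$
Define
$$\mathcal N(\varepsilon)\triangleq\sum_i\sqrt{(L_i+\varepsilon)\big((M+\varepsilon I)^{-1}\big)_{ii}}\ \ge n.$$

**Theorem 5 (Iteration Complexity when $M$ is Singular).** **(i)** With $S=n+\mathcal N(\varepsilon)$, the guarantee (9) is achieved with
$$n+\Big\lceil S\log\Big(S^2\big(1+\textstyle\sum_iL_i/\varepsilon\big)\Big)\Big\rceil$$
calls. **(ii)** Every algorithm that guarantees (9) for all $m,q,h,x^0$ needs at least $\mathcal N(\varepsilon)/16$ calls.

*Proof.* (i) Let $R=\|x^0-x^*\|$. Apply Corollary 1 to $f_\varepsilon=f+\frac\varepsilon2\|\cdot-x^0\|^2$, with parameters $M+\varepsilon I$ and $L_i+\varepsilon$. The minimizer of $f_\varepsilon$ is within distance $R$ of $x^0$. Inequality (3) with probabilities proportional to $L_i$ then gives $\Psi_0\le\frac12(\varepsilon+\sum_iL_i)R^2$. Hence
$$\mathbb Ef(\hat x)\le\mathbb Ef_\varepsilon(\hat x)\le\min f_\varepsilon+\tfrac\varepsilon2R^2\le f^*+\varepsilon R^2.$$

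(ii) Suppose that $N$ calls suffice. First, $N\ge n$. Otherwise, let the $h_i$ be indicators of independent Gaussian points. Some row is never called, so $f(\hat x)=\infty$ almost surely.

Next, put $s=16\varepsilon$ and take any instance with parameters $M+sI$ and $L_i+s$. Move the term $\frac s2\|x\|^2$ from $q$ to $h$. This gives an instance with parameters $M$ and $L_i$, and each call to the new $h_i$ costs one call to the old one. By strong convexity and (9),
$$\mathbb E\|\hat x-x^*\|_{M+sI}^2\le2\varepsilon\|x^0-x^*\|^2\le\Psi_0/4,$$
where $\Psi_0$ refers to the original instance.

Since $\sqrt{\nu^2-1}\ge\nu-1$ and $\frac14\log4>\frac13$, Theorem 3 gives $3N\ge\mathcal N(16\varepsilon)-n$. Thus $4N\ge\mathcal N(16\varepsilon)$. Finally, $M+16\varepsilon I\preceq16(M+\varepsilon I)$ implies $\mathcal N(16\varepsilon)\ge\mathcal N(\varepsilon)/4$. ∎

### 3.3 When There Are Linear Constraints

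Consider minimizing $h(x)$ subject to $Ex=Ex^0$. With slack variables, this includes the Dantzig selector treated in [1]. Let $\Pi$ be the orthogonal projector onto the row space of $E$. For $g\in\partial h(x)$, define the optimality residual by
$$\operatorname{res}(x,g)^2\triangleq\|\Pi(x-x^0)\|^2+\|(I-\Pi)g\|^2.$$
Assume that some pair $(x^*,g^*)$ has residual zero, and let $R^2=\|x^0-x^*\|^2+\|g^*\|^2$.

**Proposition 1.** For $0<\varepsilon<1$, a pair with $\mathbb E\operatorname{res}^2\le4\varepsilon^2R^2$ can be found with $n+\lceil S\log(1/\varepsilon)\rceil$ calls, where
$$S\le2n+\frac1\varepsilon\sum_i\sqrt{\Pi_{ii}(1-\Pi_{ii})}.$$

*Proof.* Run RMSA on $\frac12\|x-x^0\|_A^2+h(x)$ with $A=\Pi/\varepsilon+\varepsilon(I-\Pi)$. Here
$$\nu_i^2=1+\Pi_{ii}(1-\Pi_{ii})(1/\varepsilon-\varepsilon)^2,$$
which gives the bound on $S$.

Let $\bar x$ be the minimizer, $\bar g=-A(\bar x-x^0)$, and $\varrho=\operatorname{res}(\bar x,\bar g)$. Then $\varrho^2=\varepsilon\|\bar x-x^0\|_A^2$. Monotonicity and Cauchy–Schwarz give
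$$0\le\langle\bar x-x^*,\bar g-g^*\rangle\le-\varrho^2/\varepsilon+R\varrho.$$
So $\varrho\le\varepsilon R$ and $\|\bar x-x^0\|_A^2\le\varepsilon R^2$.

After $k=\lceil S\log(1/\varepsilon)\rceil$ steps, put $u=z^k-A(z^k-x^0)$, $x=\operatorname{prox}_h(u)$ and $g=u-x$. Firm nonexpansiveness of the proximal operator gives
$$\|x-\bar x\|^2+\|g-\bar g\|^2\le\|(I-A)(z^k-\bar x)\|^2\le\varepsilon^{-1}\|z^k-\bar x\|_A^2.$$
By Theorem 1 the right side has expectation at most $\varepsilon^2R^2$. The triangle inequality completes the proof. ∎

**Remarks.** If $E$ has rank $s$, the sum in Proposition 1 is at most $\sqrt{s(n-s)}$. The corresponding bound for accelerated Douglas–Rachford splitting [18] is of order $n/\varepsilon$ calls.

## 4 Applications

We evaluate the bounds on three families of matrices. These comparisons are analytical; we report no numerical experiments.

### 4.1 Least Squares with Correlated Features

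Let $A=W^TW$, where the $\ell$ rows of $W$ are independent $N(0,I+\mathbf 1\mathbf 1^T)$ vectors. Any two features then have correlation $\frac12$. Let $n\to\infty$ through even values, with $n/\ell\to1-\delta$ and $0<\delta<1$.

By standard properties of the Wishart distribution, $A_{ii}\sim2\chi^2_\ell$ and $1/(A^{-1})_{ii}\sim\frac{n+1}{n}\chi^2_{\ell-n+1}$. Hence $\nu_i\to\sqrt{2/\delta}$ in probability, uniformly in $i$. For every separable convex $h$, RMSA halves the error in $O(\delta^{-1/2})$ passes.

For an $\ell\times n$ standard Gaussian matrix, the smallest singular value is asymptotic to $\sqrt\ell\,(1-\sqrt{1-\delta})$ [19]. The same holds for $W$, because its covariance dominates $I$ and equals $I$ on $\mathbf 1^\perp$. Thus $\lambda_{\min}\asymp\ell\delta^2$, while $\lambda_{\max}\asymp\ell n$. The first three rows of the table in Section 1 give $\sqrt n/\delta$, $1/\delta$ and $\sqrt{n/\delta}$ passes, respectively. The bound for RMSA is the square root of the best of these.

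Let $u$ and $v$ be the indicator vectors of the two halves of the coordinates. For $j=n/2$,
$$\sin\vartheta\le\frac{\|W(u-v)\|}{\|Wu\|}=\frac{2+o(1)}{\sqrt n}.$$
By Theorem 4, every sweep method needs $\Omega(\sqrt n\log(1/\varepsilon))$ passes.

### 4.2 A Separation of Order n

Let $n$ be even, $c=\mathbf 1/\sqrt n$, and $a=(1,\dots,1,-1,\dots,-1)^T/\sqrt n$ with $n/2$ entries of each sign. Put
$$A=I+(n-1)aa^T-(1-1/n)cc^T.$$
Its extreme eigenvalues are $n$ and $1/n$, and
$$A_{ii}=(A^{-1})_{ii}=1+(1-1/n)^2<2.$$
RMSA needs $O(\log(2/\varepsilon))$ passes. Both coordinate descent bounds are larger by a factor of order $\sqrt n$, and the ADMM bound by a factor of order $n$.

The vectors $c+a$ and $c-a$ are supported on the two halves, and they give $\cot\vartheta\ge(n-1/n)/2$. So every sweep method needs at least $\frac18(n-1/n)\log(1/\varepsilon)$ passes. No separation can exceed the factor $n$, because one sweep can simulate any single call.

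### 4.3 Regularized Loss Minimization

Consider minimizing $\frac\lambda2\|\xi\|^2+\sum_i\psi_i(W_i\xi)$, where $W_i$ is the $i$-th row of a data matrix $W$ and each $\psi_i$ is convex and $1$-smooth. The dual problem is (1) with $A=I+WW^T/\lambda$ and $h_i=\psi_i^*-\frac12\|\cdot\|^2$. Evaluating $\nabla\psi_i=\operatorname{prox}_{h_i}$ is one call. The Woodbury identity gives
$$\nu_i=\sqrt{\big(1+\|W_i\|^2/\lambda\big)(1-\tau_i)},\qquad\tau_i\triangleq W_i(W^TW+\lambda I)^{-1}W_i^T.$$
The usual accelerated bound is the sum of the same terms without the factors $1-\tau_i$. By Theorem 3, these ridge leverage scores determine how much preprocessing the data can help on the dual problem. If all $\tau_i\le\frac12$ and $\bar\nu\ge2$, it saves at most a constant factor in the model of Section 2.3.

## 5 Conclusions

For composite problems with a known Hessian, the dimension-free number of one-coordinate proximal steps is governed by $\sum_i\sqrt{A_{ii}(A^{-1})_{ii}}$. A triangle proximal operator on a random list of coordinates, followed by a linear correction, attains this count. The same method brings arbitrary non-diagonal preconditioners to non-quadratic composite problems. We leave open the remaining factor of two in the quadratic case, and whether sampling without replacement achieves the same rate.
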